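# The Exact Cost of Scheduling Diffusion Noise Search Online

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise search improves a diffusion sample by scoring several noise candidates at each denoising step and keeping the best. Cao, Tang, Li and Zheng (2026) showed that water-filling gives the best candidate counts when the step sensitivities are known, and that online scheduling has worst-case regret linear in the number of steps $T$. Their lower bound excludes schedulers that stop a step in response to its scores. We determine what any single-pass scheduler can achieve in their model of random search. First, stopping beats water-filling on both of their hard instances, yet worst-case regret remains linear at every fixed budget $K>1$ per step. Second, for sensitivities in $[0,1]$ and large $T$ and $K$, the minimax regret is $(c+o(1))\,T/\sqrt{2\ln K}$ with $c=\exp(1-e^{2-\gamma})\approx0.043$, where $\gamma$ is Euler's constant. The constant is $e^{1-e}\approx0.179$ without stopping and $1/e$ for schedules anchored offline. Third, only the total sensitivity needs to be forecast. If it is known within a factor $\theta$, then at large budgets one scheduler beats water-filling on every profile when $\theta<\exp(e^{2-\gamma}-e)\approx4.18$, and none does when $\theta$ is larger. Fourth, we compute how much of the Jensen gap of any population can be recovered online. An algorithm that sees only candidate scores attains the minimax value, and the lower bound holds for a known Gaussian diffusion model with an exact denoiser.

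**Key words:** diffusion models; computational budget allocation; optimal stopping; minimax regret; water-filling

## 1 Introduction

A stochastic diffusion sampler injects fresh noise at each of its $T$ steps. With a budget of $B>T$ network evaluations, it can try several noise candidates at a step, score their predicted outcomes with a verifier, and continue from the best. Cao et al. (2026) show that, to leading order, the scores at step $t$ are Gaussian with a standard deviation $\sigma_t$, called the sensitivity. The best of $k$ candidates then gains $\sigma_ta_k$, where $a_k$ is the expected maximum of $k$ standard normal variables. For a known profile $\sigma=(\sigma_1,\dots,\sigma_T)$, water-filling gives the best counts.

The profile varies with the prompt, so a scheduler learns it only as it goes. Cao et al. prove that this costs $\Omega(T)$ in the worst case, using two profiles and the budget $B=3T/2$. They recommend anchoring the schedule offline and adjusting it slightly online.

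Their diffusion lower bound covers policies that fix the count for a step before seeing its scores. They note that this restriction matters, and their own algorithm, GAINS, does not satisfy it. It is therefore open whether stopping can make up for not knowing the future, and how small the regret can be in either class.

We answer these questions with four results.

First, we extend the linear lower bound to all single-pass policies at every fixed budget per step, even if the policy receives any constant multiple of the search budget (Corollary 2). New instances are needed, because a threshold rule beats water-filling on both original ones (Proposition 1). Ours can be realized with a known noise schedule and an exact denoiser (Proposition 3).

Second, we find the minimax regret at large budgets, including its constant (Theorem 2 and Table 1). An explicit algorithm attains it from scores alone (Theorem 4). Every schedule anchored offline with a small slack is worse by a factor of at least $8.5$ (Proposition 2).

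Third, we find the exact trade-off between budget and prior knowledge. If $\sum_t\sigma_t$ is known within a factor $\theta$, matching water-filling on every profile takes asymptotically $e^{\gamma-1}(1+e^{-1}\ln\theta)$ times its budget (Corollary 1). The shape of the profile need not be known.

Fourth, we find the optimal average regret for every population of profiles (Theorem 3). The part of the Jensen gap that is lost online equals a logarithmic error in forecasting the remaining sensitivity.

**Table 1.** Minimax regret over $\sigma\in[0,1]^T$ in units of $T/\sqrt{2\ln K}$, as $T$ and $K=B/T$ grow.

| Policy class | Constant | Value |
|---|---|---|
| Offline schedule with slack $o(K)$ | $e^{-1}$ | 0.368 |
| Count fixed on arrival at each step | $e^{1-e}$ | 0.179 |
| All single-pass policies | $\exp(1-e^{2-\gamma})$ | 0.043 |

### 1.1 Related Literature

*Noise search in diffusion models.* Ma et al. (2025) and Ramesh and Mardani (2025) search over sampler noise, and Kim et al. (2025) stop a step early and carry the unused budget forward. Our score model, benchmark and Jensen gap come from Cao et al. (2026). Their Theorem 3 and Propositions 2 and 4 are the only earlier regret lower bounds we know for this problem.

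*Stopping versus best-of-$N$.* Threshold rules for costly search are classical (Weitzman, 1979). Kalayci et al. (2025) learn such thresholds for language models and report savings of 15 to 35 percent. Jacobson et al. (2026) study a two-batch version. Both concern a single selection. The factor $e^{1-\gamma}$ that stopping gains within one step is an elementary fact about exponential tails, and we do not claim it as new. Our subject is how it trades against uncertainty across steps.

*Online allocation.* Our hard instances end at an unknown time, as in one-way trading (El-Yaniv et al., 2001). Their truncated $1/u$ survival law is familiar from minimax-regret pricing (Bergemann and Schlag, 2008). The closest work is by Balseiro et al. (2023). For a horizon in $[\tau_1,\tau_2]$ and identically distributed requests, they obtain the competitive ratio $1/(1+\ln(\tau_2/\tau_1))$, which is optimal up to lower-order logarithmic factors. We borrow the flat-then-harmonic shape of their spending schedule. We run it on accumulated sensitivity instead of time, which handles adversarial profiles and gives matching constants. Banerjee et al. (2022) use predicted totals and a uniform reserve in online Nash welfare maximization, and both ideas appear here. The allocation behind Theorem 3 is the classical consumption rule for logarithmic utility (Samuelson, 1969).

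*Organization.* Section 2 defines the model, Section 3 states the bounds, and Section 4 gives the algorithm. Section 5 discusses their scope. The appendices contain all proofs.

## 2 Model and Problem Formulation

### 2.1 Scores and Policies

We number the steps $t=1,\dots,T$ in the order they are visited. Let $Z_{t,i}$ be independent standard normal variables. Candidate $i$ at step $t$ has score
$$\mu_t+\sigma_tZ_{t,i},\qquad \sigma_t\in[0,1].\tag{1}$$
A policy evaluates the first $N_t\ge1$ candidates, retains one with standardized score $Z_t^*$, and never returns to that step. We set $\mu_1=0$ and $\mu_{t+1}=\mu_t+\sigma_tZ_t^*$, so the final score is $\sum_t\sigma_tZ_t^*$. This is the leading-order model of Cao et al. (2026). It is exact for the linear-Gaussian class of their Proposition 4.

**Definition 1** (Policies.) A *sequential* policy sees $(\mu_t,\sigma_t)$ on reaching step $t$ and decides after each score whether to continue. It may randomize and use its whole history. It is *committed* if it fixes $N_t$ before seeing any score of step $t$. It is *score-only* if it observes nothing but candidate scores.

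### 2.2 Budget and Regret

The benchmark is water-filling with the true profile:
$$V^*(\sigma)=\max\Big\{\sum_t\sigma_ta_{K_t}:K_t\in\mathbb Z_{\ge1},\ \sum_tK_t\le B\Big\},\qquad \mathrm{Reg}(\pi,\sigma)=V^*(\sigma)-\mathbb E\sum_t\sigma_tZ_t^*.\tag{2}$$
A policy $\pi$ must satisfy $\sum_tN_t\le\rho B$ on every run. The factor $\rho\ge1/e$ is fixed, and $\rho=1$ means equal budgets. Regret can be negative, since the benchmark does not stop adaptively.

Let $K=B/T$, and let $\varphi$ and $\bar\Phi=1-\Phi$ be the normal density and upper tail. Define $z$ by $\bar\Phi(z)=1/K$, and put
$$\eta=\frac{\bar\Phi(z)}{\varphi(z)}\sim\frac1{\sqrt{2\ln K}},\qquad \mathcal R(\pi,\sigma)=\frac{\mathrm{Reg}(\pi,\sigma)}{\eta T}.$$
We call $s_t=T^{-1}\sum_{j\le t}\sigma_j$ the *clock* and $s=s_T$ the *total*. To treat both policy classes together, set
$$\kappa=1\ \text{ for committed policies},\qquad \kappa=e^{1-\gamma}\approx1.526\ \text{ for sequential policies}.$$
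Unless stated otherwise, $o(1)$ refers to $\min(T,K)\to\infty$, with no relation imposed between $T$ and $K$. These terms are uniform over profiles and policies.

## 3 Analysis of Optimal Online Allocation

Section 3.1 shows why the earlier construction does not extend. Section 3.2 reduces the problem to a deterministic game, which Sections 3.3 and 3.4 solve in the worst case and on average. Section 3.5 realizes the hard instances in a diffusion model.

### 3.1 The Effect of Stopping Within a Step

Cao et al. take $T=2n$ and $B=3n$. After rescaling, their two profiles equal $1/2$ on the first $n$ steps. On the last $n$ steps, one equals $0$ and the other equals $1$.

**Proposition 1** (Stopping defeats the two-profile construction.) For $\rho=1$ and all large $n$, one sequential policy has regret at most $-0.03\,n$ on both profiles.

The policy, given in Appendix A, uses one acceptance threshold for each half of the trajectory. What it gains by stopping exceeds what it loses by hedging between two futures. Our instances force a policy to hedge across many scales of the total.

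### 3.2 Reduction to a Logarithmic Game

A *plan* is a family of measurable functions $x_t(\sigma_1,\dots,\sigma_t)\ge0$ with $\sum_tx_t\le\rho T$ on every profile. It represents spending about $Kx_t$ evaluations at step $t$. Its loss is
$$\ell(x,\sigma)=\frac1T\sum_{t:\,\sigma_t>0}\sigma_t\ln\frac{\sigma_t}{\kappa\,s\,x_t}.\tag{3}$$

**Theorem 1** (Equivalence of policies and plans.) In either policy class, with error terms that are also uniform over plans:

(i) For every policy $\pi$ there is a plan $x$ with $\mathcal R(\pi,\sigma)\ge\ell(x,\sigma)-o(1)$ for all $\sigma$.

(ii) For every plan $x$ there is a policy $\pi$ with $\mathcal R(\pi,\sigma)\le\ell(x,\sigma)+o(1)$ for all $\sigma$.

The proof, in Appendix A, compares Gaussian extremes with exponential ones. At this scale, everything a policy can do with the scores inside a step amounts to multiplying its budget by $e^{1-\gamma}$.

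### 3.3 The Minimax Regret

Suppose that calibration supplies only an interval for the total. For fixed $0\le\alpha\le\beta\le1$ with $\beta>0$, let
$$\Sigma(\alpha,\beta)=\{\sigma\in[0,1]^T:\alpha\le s\le\beta\},\qquad \theta=\beta/\alpha\in[1,\infty].$$

**Theorem 2** (Exact minimax regret.) Put $C=\kappa\rho$. In either policy class,
$$\inf_\pi\sup_{\sigma\in\Sigma(\alpha,\beta)}\mathcal R(\pi,\sigma)\ \longrightarrow\ r:=\begin{cases}\beta\,e^{1-eC},&\ln\theta\ge eC-1,\\[2pt]-\alpha\ln\big(C-e^{-1}\ln\theta\big),&\ln\theta<eC-1.\end{cases}\tag{4}$$

Taking $\alpha=0$ and $\beta=\rho=1$ gives the last two rows of Table 1.

Both optimal strategies come from one function. Define
$$u_0=\max\{\alpha,\beta e^{1-eC}\},\qquad c_0=C-\frac1e\ln\frac\beta{u_0},\qquad p(u)=\begin{cases}c_0/u_0,&0\le u<u_0,\\ 1/(eu),&u_0\le u<\beta,\\ 0,&u\ge\beta.\end{cases}\tag{5}$$
The scheduler spends according to $p$ as the clock advances:
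$$x_t=\frac T\kappa\int_{s_{t-1}}^{s_t}p(u)\,du.\tag{6}$$
The adversary uses the *truncated profiles* $\sigma^{(j)}$, which equal $\beta$ on the first $j$ steps and $0$ afterward. It draws the cutoff so that, up to rounding, the total exceeds $u$ with probability $p(u)/p(0)$. Appendix A verifies that these strategies have the same limiting value.

**Corollary 1** (Budget needed to match water-filling.) For sequential policies and $\alpha>0$:

(i) $r\le0$ if and only if $\rho\ge e^{\gamma-1}(1+e^{-1}\ln\theta)$.

(ii) At $\rho=1$, the value $r$ is negative for $\theta<\theta^*$ and positive for $\theta>\theta^*$, where $\theta^*=\exp(e^{2-\gamma}-e)\approx4.18$.

(iii) Every policy, even one designed for the true profile, has $\mathcal R(\pi,\sigma)\ge-s\ln(\kappa\rho)-o(1)$. This matches (4) at $\alpha=\beta=s$.

By part (iii), knowing the total is asymptotically as useful as knowing the entire profile. The largest possible saving over water-filling is then $1-e^{\gamma-1}\approx34.5$ percent of the budget.

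Theorem 2 also determines the order of the regret when the budget per step is small.

**Corollary 2** (Regret at all budget levels.) Fix $\rho\ge1$ and write $n=B-T$. There are positive constants $c_1,c_2,n_0$, depending only on $\rho$, with the following property. For $T,n\ge n_0$, the minimax regret over $[0,1]^T$ of sequential policies with $T+\rho n$ evaluations lies between $c_1$ and $c_2$ times
$$\frac{\min(n,T)}{\sqrt{\ln(2+n/T)}}.$$

The next result gives the first row of Table 1. It covers GAINS when its local operator is random search and its slack is $o(K)$.

**Proposition 2** (Cost of anchoring.) Suppose a policy always satisfies $N_t\le\bar K_t+\delta$, where the $\bar K_t$ and $\delta$ are fixed nonnegative integers, $\sum_t\bar K_t\le B$, and $\delta=o(K)$. Then $\sup_\sigma\mathcal R(\pi,\sigma)\ge1/e-o(1)$. The uniform allocation attains $1/e+o(1)$.

An offline anchor can help on typical prompts, but its worst-case constant is no better than that of the uniform allocation.

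### 3.4 The Recoverable Part of the Jensen Gap

Now let $\sigma$ have a known distribution and be independent of the candidates. The Jensen gap $J=\mathbb EV^*(\sigma)-V^*(\mathbb E\sigma)$ is the advantage of clairvoyant water-filling over the best fixed allocation. An online policy has only the forecasts $f_t=\mathbb E[s\mid\sigma_1,\dots,\sigma_t]$. Define
$$U=\mathbb E\sum_{t=1}^T\int_{s_{t-1}}^{s_t}\ln\frac{f_t-u}{s-u}\,du.\tag{7}$$
The integrand compares the forecast of the remaining sensitivity with its true value.

**Theorem 3** (Optimal average regret.) In either policy class, uniformly over all distributions on $[0,1]^T$,
$$\inf_\pi\mathbb E\,\mathcal R(\pi,\sigma)=U-\mathbb E[s]\ln(\kappa\rho)+o(1).$$
Moreover, $0\le U\le e^{1-e}$.

Appendix A derives this from Theorem 1. At equal budgets, the best committed policy improves on the best fixed allocation by $J-(U+o(1))\eta T$. Stopping adds a further $((1-\gamma)\mathbb E[s]+o(1))\eta T$.

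Both extremes occur. If the total is constant across the population, then $U=0$, and the gap is recovered up to $o(\eta T)$ however much the shapes vary. If the population consists of truncated profiles, a committed policy recovers nothing. Indeed, with $N_t$ denoting its counts on $\sigma^{(T)}$, its expected score is at most $\mathbb E\sum_t\mathbb E[\sigma_t]a_{N_t}\le V^*(\mathbb E\sigma)$.

### 3.5 Realization with a Known Diffusion Model

Cao et al. realize their profiles by changing the noise schedule between instances. A deployed scheduler usually knows its noise schedule, so we place the uncertainty in the verifier. A *model-aware scheduler* makes one pass with at most $\rho B$ fresh Gaussian candidates. It knows the diffusion model, sees every candidate latent, and uses the verifier only to score the denoised candidates.

**Proposition 3** (Gaussian realization.) Fix $T,B,\rho,\beta$ and $\delta>0$. There are a Gaussian data distribution, a noise schedule, and random linear verifiers $v_1,\dots,v_T$ such that the following holds for the exact reverse sampler and exact denoiser. For every model-aware scheduler there is a sequential policy $\pi$ such that, for all $j$, the scheduler's expected regret under $v_j$ is at least $\mathrm{Reg}(\pi,\sigma^{(j)})-\delta$. Its regret is measured in final score against the best fixed allocation for the realized verifier.

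In the construction, given in Appendix B, the data have a geometrically decaying spectrum. The verifier ignores all components beyond an unknown cutoff.

## 4 The Sensitivity-Clock Algorithm

To implement (6), the algorithm estimates each score distribution from a small pilot sample and converts the planned expenditure into an acceptance threshold. The pilot also provides a fallback candidate. This is needed because the regret is smaller than the total score by a factor of order $\ln K$, so even occasional steps without search could dominate it.

**Algorithm 1.** Fix $\epsilon\in(0,\rho/3)$. Set $m=\lfloor\epsilon K\rfloor$, $A=\min(T,K)^{1/4}$ and $\hat s_0=0$. Place $\lfloor(\rho-\epsilon)B\rfloor$ evaluations in a pool. At each step $t$:

1. Evaluate $m$ pilot candidates outside the pool. Let $\hat\mu_t$ and $\tilde\sigma_t$ be the sample mean and standard deviation of their scores.
2. Set $\hat\sigma_t=\min(\tilde\sigma_t,1)$, $\hat s_t=\hat s_{t-1}+\hat\sigma_t/T$ and $x_t=(T/\kappa)\int_{\hat s_{t-1}}^{\hat s_t}p$.
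3. Set
$$\tilde x_t=(1-3\epsilon/\rho)\big(\epsilon+\min(x_t,1/\epsilon)\big).\tag{8}$$
4. Evaluate candidates from the pool until a score is at least $\hat\mu_t+\tilde\sigma_t(z+\eta\ln\tilde x_t)$. Stop earlier if the pool is empty or $\lfloor AK\rfloor$ such candidates have been drawn.
5. Retain the best candidate seen at this step.

Every run uses at most $mT+(\rho-\epsilon)B\le\rho B$ evaluations.

**Theorem 4** (Optimality from scores alone.) Let $r$ be the sequential value in (4). If $\epsilon\to0$ sufficiently slowly, Algorithm 1 satisfies
$$\mathbb E\Big[V^*(\sigma)-\sum_t\sigma_tZ_t^*\Big]\le(r+o(1))\,\eta T$$
uniformly over $\sigma\in\Sigma(\alpha,\beta)$. The bound also holds when $(\mu_t,\sigma_t)$ depends arbitrarily on earlier steps, provided the realized profile lies in $\Sigma(\alpha,\beta)$.

Appendix B contains the proof. The last statement allows search to change later sensitivities, with the benchmark evaluated on the resulting profile.

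## 5 Concluding Remarks

The linear regret found by Cao et al. survives adaptive stopping, but its constant can be made much smaller than that of an anchored schedule. At large budgets it comes entirely from uncertainty about the total sensitivity. For a fixed profile, estimating that one number is as useful as estimating the whole profile.

The results concern independent candidates under the score model (1). They do not cover perturbation operators or the Taylor remainder of a nonlinear verifier. The lower bound also requires a single pass, since a scouting pass could reveal the profile. Finally, the constants are limits for large $T$ and $K$, and we give neither a convergence rate nor experiments. At fixed $K$, Corollary 2 gives the order of the regret, and the exact constant remains open.

## Appendix A. Proofs of the Results in Sections 3.1 to 3.4

**Proof of Proposition 1.** The sequence $a_k$ is concave, with $a_1=0$ and $a_2=\pi^{-1/2}<0.57$. The two benchmark values are therefore at most $0.285n$ and $0.57n$.

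Accept the first candidate with $Z_{t,i}\ge-1/4$ in the first half, and the first with $Z_{t,i}\ge-3/4$ in the second half. If $\sigma_t=0$, accept the first candidate. A threshold $-y$ uses a geometric number of draws with mean $1/\Phi(y)$ and gives $\mathbb EZ_t^*=\varphi(y)/\Phi(y)$. For $y=1/4$, these quantities are below $1.68$ and above $0.64$, respectively. For $y=3/4$, they are below $1.30$ and above $0.38$. The expected cost is thus at most $2.98n$, and the expected scores on the two profiles are at least $0.32n$ and $0.70n$.

To enforce the budget, accept the current candidate whenever only one evaluation is left for each later step. By Chebyshev's inequality, this changes the run with probability $O(1/n)$. Under either rule, $|Z_t^*|$ is at most the sum of the $|Z_{t,i}|$ up to the unmodified acceptance time, and this sum has a bounded second moment. By Cauchy–Schwarz, the expected score changes by $O(\sqrt n)$. ∎

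We next prove three lemmas. Write $Y_{t,i}=(Z_{t,i}-z)/\eta$ and $Y_t^*=(Z_t^*-z)/\eta$, omitting $t$ when only one step is involved.

**Lemma 1** (Normalized Gaussian extremes.) Let $M_k=\max_{i\le k}Y_i$.

(a) Let $N\ge1$ be an integrable count. If $\{N\ge i\}$ is independent of $Y_i$ for each $i$, then $\mathbb EM_N\le1+\ln(\mathbb EN/K)$. If $N$ is independent of the whole sequence, then $\mathbb EM_N\le\gamma+\ln((\mathbb EN+1)/K)$.

(b) Uniformly for $k/K$ in a compact subset of $(0,\infty)$, we have $\mathbb EM_k=\gamma+\ln(k/K)+o(1)$ and $\mathbb EM_k^2=O(1)$.

(c) Uniformly for $y$ in a compact set,
$$K\Pr(Y\ge y)=e^{-y}+o(1),\qquad\mathbb E[Y\mid Y\ge y]=y+1+o(1),\qquad\mathbb E[Y^2\mid Y\ge y]=O(1).$$

*Proof.* Let $\psi(x)=\bar\Phi^{-1}(e^{-x})$. Then $Z_i=\psi(E_i)$ for independent unit exponentials $E_i$, and
$$\psi'(x)=\frac{\bar\Phi(\psi(x))}{\varphi(\psi(x))}=\int_0^\infty e^{-u\psi(x)-u^2/2}\,du.$$
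Hence $\psi$ is increasing and concave, and $\psi'(x)\sim1/\psi(x)\sim(2x)^{-1/2}$. Put $L=\ln K$ and
$$\psi_K(y)=\frac{\psi(L+y)-\psi(L)}{\psi'(L)},$$
so that $Y_i=\psi_K(E_i-L)$. Concavity gives $\psi_K(y)\le y$. The asymptotics of $\psi'$ give $\psi_K(y)\to y$ locally uniformly. For large $K$, they also give $|\psi_K(y)|\le2|y|$ on $y\ge-L/2$.

(a) We have $M_N\le\max_{i\le N}E_i-L$. With $k=\mathbb EN$,
$$\max_{i\le N}E_i\le\ln k+\sum_i\mathbf 1\{N\ge i\}(E_i-\ln k)^+.$$
The right side has mean $\ln k+1$, which proves the first claim. The maximum of $j$ unit exponentials has mean $H_j\le\gamma+\ln(j+1)$, where $H_j$ is the harmonic number. Jensen's inequality then gives the second claim.

(b) The variable $G_k=\max_{i\le k}E_i-L$ has mean $H_k-L=\gamma+\ln(k/K)+o(1)$ and variance $\sum_{i\le k}i^{-2}<2$. Hence $M_k-G_k=\psi_K(G_k)-G_k\to0$ in probability.

On $\{G_k\ge-L/2\}$ we have $|M_k|\le2|G_k|$. The complement has probability at most $e^{-k/\sqrt K}$, and on it $Y_1\le M_k\le0$. Since $\mathbb EY_1^4=O(L^4)$, Cauchy–Schwarz shows that the complement contributes $o(1)$ to $\mathbb EM_k^2$. Thus $M_k$ is bounded in mean square, and $\mathbb E|M_k-G_k|\to0$.

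(c) Put $y'=\psi_K^{-1}(y)=y+o(1)$. Then $\Pr(Y\ge y)=e^{-y'}/K$. Given this event, $Y$ has the law of $\psi_K(y'+E_1)$, which lies between $y$ and $y'+E_1$. Dominated convergence completes the proof. ∎

Let $h(\sigma)=T^{-1}\sum_t\sigma_t\ln\sigma_t$, with $0\ln0=0$. Then
$$\ell(x,\sigma)=h(\sigma)-s\ln s-\frac1T\sum_t\sigma_t\ln(\kappa x_t).$$
If the $x_t\ge0$ have average at most $\bar x$, Jensen's inequality with weights $\sigma_t/(Ts)$ gives
$$\frac1T\sum_t\sigma_t\ln x_t\le h(\sigma)-s\ln s+s\ln\bar x.\tag{9}$$

**Lemma 2** (Expansion of the benchmark.) Uniformly over profiles and runs,
$$\frac{V^*(\sigma)-\sum_t\sigma_tZ_t^*}{\eta T}=\gamma s+h(\sigma)-s\ln s-\frac1T\sum_t\sigma_tY_t^*+o(1).\tag{10}$$

*Proof.* Since $a_k=z+\eta\,\mathbb EM_k$, it suffices to show that the maximum of $T^{-1}\sum_t\sigma_t\mathbb EM_{K_t}$ over feasible allocations is $\gamma s+h(\sigma)-s\ln s+o(1)$. The upper bound follows from Lemma 1(a) and (9), with $x_t=(K_t+1)/K$ and $\bar x=1+1/K$.

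For the lower bound, fix $\epsilon\in(0,1)$ and take $K_t=\lfloor Kx_t\rfloor$, where
$$x_t=\epsilon+\frac{(1-\epsilon)\sigma_t}{\max(s,\epsilon)}\in[\epsilon,\ \epsilon+1/\epsilon].$$
This allocation is feasible for large $K$. By Lemma 1(b), its value is at least
$$\gamma s+h(\sigma)-s\ln\max(s,\epsilon)+\ln(1-\epsilon)-o(1).$$
Use $s\ln\max(s,\epsilon)\le s\ln s+\epsilon$ and let $\epsilon\to0$. ∎

Suppose that $\sum_tx_t\le\rho T$. The numbers $\tilde x_t$ in (8) lie in a compact subset of $(0,\infty)$ that depends only on $\epsilon$ and $\rho$. With $\omega(\epsilon)=\epsilon\rho-\ln(1-3\epsilon/\rho)$, they satisfy
$$\sum_t\tilde x_t\le(\rho-2\epsilon)T,\qquad\frac1T\sum_t\sigma_t\ln\tilde x_t\ge\frac1T\sum_t\sigma_t\ln(x_t+\epsilon)-\omega(\epsilon).\tag{11}$$
The first bound uses $(1-3\epsilon/\rho)(\rho+\epsilon)\le\rho-2\epsilon$. The second uses $\ln(\epsilon+x)-\ln(\epsilon+\min(x,1/\epsilon))\le\epsilon x$.

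**Lemma 3** (Implementation under a hard budget.) Fix $\epsilon$, and allow $(\mu_t,\sigma_t)$ to depend on earlier steps. Replace line 2 of Algorithm 1 by any rule that determines $x_t\ge0$ by the end of the pilot and always satisfies $\sum_tx_t\le\rho T$. Then, uniformly over such rules,
$$\frac1T\mathbb E\sum_t\sigma_tY_t^*\ge\frac1T\mathbb E\sum_t\sigma_t\big(1+\ln(x_t+\epsilon)\big)-\omega(\epsilon)-o(1).$$

*Proof.* Let $\mathcal G_t$ contain all randomness of earlier steps, the pair $(\mu_t,\sigma_t)$, and the pilot of step $t$. Call that pilot *good* if the sample mean and standard deviation of $Z_{t,1},\dots,Z_{t,m}$ are within $K^{-1/4}$ of $0$ and $1$. By Chebyshev's inequality, it is bad with probability $O(K^{-1/2})$. For a good pilot and $\sigma_t>0$, line 4 accepts when $Y_{t,i}\ge y_t$, where
$$y_t=\ln\tilde x_t+O(K^{-1/4}\ln K).$$

*Budget.* Let $N_t'\le AK$ be the number of draws that line 4 would make with an unlimited pool. It equals $1$ if $\sigma_t=0$. By Lemma 1(c),
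$$\mathbb E[N_t'\mid\mathcal G_t]\le(1+o(1))K\tilde x_t+AK\,\mathbf 1\{\text{pilot }t\text{ is bad}\}.$$
By (11), the first terms sum to at most $(\rho-2\epsilon+o(1))B$. The sum of the second terms has mean $O(AK^{-1/2}B)=o(B)$. The martingale sum $\sum_t(N_t'-\mathbb E[N_t'\mid\mathcal G_t])$ has variance at most $TA^2K^2=o(B^2)$. Therefore $\sum_tN_t'$ exceeds the pool with probability $o(1)$.

*Score.* For a good pilot and $\sigma_t>0$, let $W_t$ be the first $Y_{t,i}\ge y_t$ with $i>m$. Otherwise put $W_t=1+\ln\tilde x_t$. Lemma 1(c) gives
$$\mathbb E[W_t\mid\mathcal G_t]=1+\ln\tilde x_t+o(1),\qquad\mathbb EW_t^2=O(1).$$
Let $F_t$ be the event that the pilot is bad or that line 4 ends without an acceptance. Given a good pilot, all $\lfloor AK\rfloor$ draws fail with probability $e^{-\Omega(A)}$. Together with the budget estimate, this gives $\Pr(F_t)=o(1)$.

Let $M_{t,m}=\max_{i\le m}Y_{t,i}$. Since the best candidate is retained,
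$$\sigma_tY_t^*\ge\sigma_tW_t-\mathbf 1_{F_t}\big(|W_t|+|M_{t,m}|\big).$$
The last term has mean $o(1)$ by Lemma 1(b) and Cauchy–Schwarz. Take expectations, average over $t$, and apply (11). ∎

**Proof of Theorem 1.** (i) The mean count $\mathbb EN_t$ depends only on $\sigma_1,\dots,\sigma_t$. Hence
$$x_t=\frac{\mathbb EN_t+1}{K+1/\rho}$$
defines a plan. In both policy classes, Lemma 1(a) gives
$$\mathbb EY_t^*\le\gamma+\ln(\kappa x_t)+\ln\big(1+1/(\rho K)\big).$$
Substituting into (10) proves the claim.

(ii) For sequential policies, apply Lemma 3 to the plan and use $1=\gamma+\ln\kappa$. For committed policies, retain the best of $\lfloor K\tilde x_t\rfloor$ candidates and apply Lemma 1(b) and (11). In both cases, (10) gives $\mathcal R\le\ell+\omega(\epsilon)+o(1)$. The error is uniform for each fixed $\epsilon$, so we may let $\epsilon\to0$ sufficiently slowly. ∎

**Proof of Theorem 2.** By Theorem 1, it suffices to treat plans. Since $eC\ge1$, we have $0<u_0\le\beta$ and $c_0\ge1/e$. Thus $p$ is nonincreasing, $\int p=C$, and $r=-u_0\ln c_0$. Define
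$$D(s)=-s\ln s-\int_0^s\ln p(u)\,du.$$
Then $D(u_0)=r$, and $D'(s)=-\ln s-1+\ln(es)=0$ on $(u_0,\beta)$. If $u_0>\alpha$, then $c_0=1/e$, and $D(s)=s\ln(eu_0/s)$ increases on $[0,u_0]$. Consequently,
$$D=r\ \text{ on }[u_0,\beta],\qquad D\le r\ \text{ on }[\alpha,\beta].\tag{12}$$

*Upper bound.* The plan (6) is feasible because $\int p=\kappa\rho$. The interval $[s_{t-1},s_t]$ has length $\sigma_t/T$, so $\kappa x_t/\sigma_t$ is the average of $p$ over it. By Jensen's inequality,
$$\frac{\sigma_t}T\ln\frac{\kappa x_t}{\sigma_t}\ge\int_{s_{t-1}}^{s_t}\ln p.\tag{13}$$
Summing over $t$ gives $\ell(x,\sigma)\le D(s)\le r$ for every $\sigma\in\Sigma(\alpha,\beta)$.

*Lower bound.* Let $S$ have survival function $q=p/p(0)$, so that $S\in[u_0,\beta]$. Put $\tau=\lceil TS/\beta\rceil$. The profile $\sigma^{(\tau)}$ has total $\beta\tau/T\in[u_0,\beta]$. Let $q_T$ be the survival function of this total. Then $q\le q_T\le1$, and $q_T\to q$ almost everywhere.

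Fix a plan, and let $x_t$ be its values on $\sigma^{(T)}$. It takes the same values on the first $j$ steps of $\sigma^{(j)}$. We may assume that all $x_t>0$: otherwise the loss is infinite on the event $\tau=T$, which has positive probability. Define
$$p_x(u)=\kappa x_t/\beta\quad\text{for }\beta(t-1)/T\le u<\beta t/T.$$
Then $\int_0^\beta p_x\le C$. By (3) and (12),
$$\ell(x,\sigma^{(\tau)})=r+\int_0^{\beta\tau/T}\ln\frac p{p_x}.$$
Taking expectations and using $p=p(0)q$ gives
$$\mathbb E\,\ell(x,\sigma^{(\tau)})=r+\int_0^\beta q_T\ln\frac q{q_T}+\int_0^\beta q_T\ln\frac{p(0)q_T}{p_x}.$$
The first integral does not depend on the plan. It tends to zero by dominated convergence, since $q$ is bounded away from zero on $[0,\beta)$. By $\ln y\ge1-1/y$, the second integral is at least
$$\int_0^\beta\Big(q_T-\frac{p_x}{p(0)}\Big)\ge\int_0^\beta q-\frac C{p(0)}=0.$$
Every plan therefore loses at least $r-o(1)$ on some profile in $\Sigma(\alpha,\beta)$. ∎

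**Proof of Corollary 1.** The first case of (4) is positive. If $C\ge1+e^{-1}\ln\theta$, the second case applies. In that case, $r$ has the sign of $1+e^{-1}\ln\theta-C$. This proves (i) and (ii). By (9), every plan has $\ell(x,\sigma)\ge-s\ln(\kappa\rho)$, so Theorem 1(i) proves (iii). ∎

**Proof of Corollary 2.** We have $B\le T+\rho n\le\rho B$. Apply Theorem 2 with $\alpha=0$ and $\beta=1$, at budget factors $1$ and $\rho$. Both limits are positive and finite. Hence there is an integer $K_0\ge2$ such that the claim holds whenever $T,K\ge K_0$.

Take $n_0=K_0^2$. It remains to treat $K<K_0$, where the claimed order is $n$. Plain sampling has regret $V^*(\sigma)\le a_2n$, which gives the upper bound.

For the lower bound, consider profiles supported on the first $T'=\lfloor n/K_0\rfloor\le T$ steps. Each later step requires one evaluation. On the first $T'$ steps, the benchmark therefore has $T'+n$ evaluations and the policy has at most $T'+\rho n$. This smaller problem has $T'\ge K_0$ and a budget per step in $[K_0,2K_0+1]$. By the case already proved, its regret is $\Omega(T')=\Omega(n)$. ∎

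**Proof of Proposition 2.** Set $\sigma_t=1$ on the $\lfloor T/e\rfloor$ steps with the smallest $\bar K_t$, and $\sigma_t=0$ elsewhere. The average of $\bar K_t$ over these steps is at most $K$. Whatever the stopping rule, $Y_t^*\le\max_{i\le\bar K_t+\delta}Y_{t,i}$. Lemma 1(a) and Jensen's inequality give
$$\frac1T\sum_t\sigma_t\mathbb EY_t^*\le\gamma s+s\ln\frac{K+\delta+1}K.$$
Since $h(\sigma)=0$, (10) yields $\mathcal R\ge-s\ln s-o(1)=1/e-o(1)$.

For the uniform allocation $N_t=\lfloor K\rfloor$, Lemma 1(b) gives $\mathcal R=h(\sigma)-s\ln s+o(1)$ on every profile. This is at most $1/e+o(1)$ because $h\le0$. ∎

**Proof of Theorem 3.** By Theorem 1, it suffices to minimize $\mathbb E\,\ell(x,\sigma)$ over plans. Every plan can be written as
$$x_t=\rho T\,\nu_t\prod_{j<t}(1-\nu_j),$$
where $\nu_t(\sigma_1,\dots,\sigma_t)\in[0,1]$ is the fraction of the remaining budget spent at step $t$. Conversely, any such fractions define a plan. With $w_t=\sigma_t/T$,
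$$\ell(x,\sigma)=-s\ln(\kappa\rho s)+\sum_t\big[w_t\ln w_t-w_t\ln\nu_t-(s-s_t)\ln(1-\nu_t)\big].$$
The terms involving $\nu_t$ are nonnegative, so conditioning replaces $s-s_t$ by $f_t-s_t$ in the expectation. The resulting summand is minimized by $\nu_t=w_t/(f_t-s_{t-1})$, with $0/0=0$. Its minimum is
$$(f_t-s_{t-1})\ln(f_t-s_{t-1})-(f_t-s_t)\ln(f_t-s_t)=\int_{s_{t-1}}^{s_t}\ln\big(e(f_t-u)\big)\,du.$$
Since $s\ln s=\int_0^s\ln(e(s-u))\,du$, we obtain
$$\min_x\mathbb E\,\ell(x,\sigma)=U-\mathbb E[s]\ln(\kappa\rho).$$

To bound $U$, take $\kappa=\rho=1$. Every plan has $\ell\ge0$ by (9). The plan (6) with $\alpha=0$ and $\beta=1$ has $\ell\le e^{1-e}$ on every profile. ∎

## Appendix B. Proofs for the Gaussian Realization and the Algorithm

**Proof of Proposition 3.** We use two parameters $d$ and $\Lambda$. In this proof, limits refer to $d,\Lambda\to\infty$ with everything else fixed.

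*The model.* The data $X\in\mathbb R^{Td}$ have independent blocks $X^l\sim\mathcal N(0,\lambda_lI_d)$, where $\lambda_l=\Lambda^{1-2l}$ for $l=1,\dots,T$. The noise variances are $\zeta_t=\Lambda^{-2t}$ for $1\le t<T$ and $\zeta_T=0$. The latent after step $t$ is $X_t=X+W(\zeta_t)$, where $W$ is an independent Brownian motion. Step 1 samples $X_1$ from its marginal law, and later steps use the exact reverse kernels.

Put $b_{l,t}=\lambda_l/(\lambda_l+\zeta_t)$ and $b_{l,0}=0$. The exact denoiser is $\hat X_t^l=b_{l,t}X_t^l$, an invertible function of the latent. Starting from $\hat X_0=0$, these predictions form a Gaussian martingale with block covariance $\lambda_lb_{l,t}I_d$. Candidate $i$ at step $t$ therefore changes block $l$ of the prediction by
$$\sqrt{\lambda_l\Delta_{l,t}}\;\xi^l_{t,i},\qquad\Delta_{l,t}=b_{l,t}-b_{l,t-1},$$
where the $\xi^l_{t,i}$ are independent standard Gaussian vectors. Our choice of scales gives $\Delta_{l,t}\to\mathbf 1\{l=t\}$.

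*The verifiers.* Draw independent $g_l\sim\mathcal N(0,I_d)$ and set
$$v_j(x)=\beta\sum_{l\le j}\frac{\langle g_l,x^l\rangle}{\sqrt{d\lambda_l}}.$$
Candidate $(t,i)$ changes the score by
$$I_{t,i}=\beta\sum_{l\le j}\sqrt{\Delta_{l,t}/d}\;\langle g_l,\xi^l_{t,i}\rangle.$$
Given the $g_l$, model (1) holds exactly, with $\sigma_t^2=\beta^2\sum_{l\le j}\Delta_{l,t}\|g_l\|^2/d$, except that $\sigma_t$ may exceed $1$. This profile converges in mean square to $\sigma^{(j)}$. Since $V^*$ is Lipschitz, the expected benchmark tends to $V^*(\sigma^{(j)})$. Only indices $i\le\rho B$ can be used, so the steps after $j$ contribute $o(1)$ to the expected score of any scheduler.

*The scheduler's information.* Let $\xi$ denote the array of all usable noise vectors. Given $\xi$, the vector $I=(I_{t,i})_{t\le j,\,i\le\rho B}$ is centered Gaussian of fixed dimension, with covariances
$$\beta^2\sum_{l\le j}\sqrt{\Delta_{l,t}\Delta_{l,t'}}\;\frac{\langle\xi^l_{t,i},\xi^l_{t',i'}\rangle}d.$$
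This matrix converges in probability to $\beta^2$ times the identity. Hence the law of $(\xi,I)$ is within $o(1)$ in total variation of the law under which $I$ has independent $\mathcal N(0,\beta^2)$ entries and is independent of $\xi$.

Define $\pi$ to draw $\xi$ privately and run the scheduler with the scores of model (1). This policy does not depend on $j$. On $\sigma^{(j)}$, its first $j$ steps follow the second law. Under both laws, the score from those steps is the same function of $(\xi,I)$ and the scheduler's own randomness. Its absolute value is at most $\sum|I_{t,i}|$, which has a bounded second moment under both laws. By Cauchy–Schwarz, the two expected scores differ by $o(1)$, uniformly over schedulers. Choose $d$ and $\Lambda$ so that the total error is below $\delta$ for every $j$. ∎

**Proof of Theorem 4.** Fix $\epsilon$. Whatever the estimates, line 2 gives $\sum_tx_t\le(T/\kappa)\int p=\rho T$. Lemmas 2 and 3 therefore bound the normalized regret by
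$$\mathbb E\Big[h(\sigma)-s\ln s-\frac1T\sum_t\sigma_t\ln\big(\kappa(x_t+\epsilon)\big)\Big]+\omega(\epsilon)+o(1).\tag{14}$$
Since $\kappa\ge1\ge\hat\sigma_t$, we have $\kappa(x_t+\epsilon)\ge T\int_{\hat s_{t-1}}^{\hat s_t}(p+\epsilon)$. Jensen's inequality, used as in (13), gives on every run
$$\frac1T\sum_t\hat\sigma_t\ln\big(\kappa(x_t+\epsilon)\big)\ge h(\hat\sigma)+\int_0^{\hat s_T}\ln(p+\epsilon).\tag{15}$$

The estimate $\tilde\sigma_t$ equals $\sigma_t$ times the sample standard deviation of $m$ standard normal variables. Thus $\mathbb E|\hat\sigma_t-\sigma_t|=o(1)$ uniformly, and so $\mathbb E|\hat s_T-s|=o(1)$. Both $\ln(\kappa(x_t+\epsilon))$ and $\ln(p+\epsilon)$ are bounded, because $x_t$ and $p$ lie in $[0,p(0)]$. Also, $y\ln y$ is uniformly continuous on $[0,1]$. We may therefore replace $\hat\sigma$ by $\sigma$ and $\hat s_T$ by $s$ in (15), keeping $x_t$ unchanged, at an expected cost of $o(1)$.

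Since $\ln(p+\epsilon)\ge\ln p$, the bound (14) is at most $\mathbb ED(s)+\omega(\epsilon)+o(1)$. By (12), $\mathbb ED(s)\le r$. Letting $\epsilon\to0$ sufficiently slowly completes the proof. ∎

## References

Balseiro, S. R., Kroer, C., and Kumar, R. (2023). Online resource allocation under horizon uncertainty. arXiv:2206.13606.

Banerjee, S., Gkatzelis, V., Gorokh, A., and Jin, B. (2022). Online Nash social welfare maximization with predictions. *Proceedings of SODA*.

Bergemann, D., and Schlag, K. H. (2008). Pricing without priors. *Journal of the European Economic Association* 6, 560–569.

Cao, Y., Tang, Y., Li, H., and Zheng, Z. (2026). Leveraging inference-time compute for diffusion models via global scheduling of denoising trajectories. arXiv:2609.22867.

El-Yaniv, R., Fiat, A., Karp, R. M., and Turpin, G. (2001). Optimal search and one-way trading online algorithms. *Algorithmica* 30, 101–139.

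Jacobson, A., Xie, Q., and Frazier, P. I. (2026). Latency-aware adaptive best-of-$N$. arXiv:2611.07453.

Kalayci, Y., Raman, V., and Dughmi, S. (2025). Optimal stopping vs best-of-$N$ for inference time optimization. arXiv:2510.01394.

Kim, J., Yoon, T., Hwang, J., and Sung, M. (2025). Inference-time scaling for flow models via stochastic generation and rollover budget forcing. arXiv:2503.19385.

Ma, N., et al. (2025). Inference-time scaling for diffusion models beyond scaling denoising steps. arXiv:2501.09732.

Ramesh, V., and Mardani, M. (2025). Test-time scaling of diffusion models via noise trajectory search. arXiv:2506.03164.

Samuelson, P. A. (1969). Lifetime portfolio selection by dynamic stochastic programming. *Review of Economics and Statistics* 51, 239–246.

Weitzman, M. L. (1979). Optimal search for the best alternative. *Econometrica* 47, 641–654.
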